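# STEADY SHIFTS IN BARRIER METHODS FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

A shifted barrier method gives each bound its own shift, which may change at every iteration. We determine the largest class of bounded positive sequences, containing the constants, from which these shifts may be chosen freely. Call such a sequence *steady* if its $k$-th term differs by $o(1)$ from both the arithmetic and the geometric mean of its first $k$ terms. For any linear program with a nonempty bounded solution set, we show that steady shifts drive the unaveraged primal iterates and the multipliers to the solution sets. The equality constraints must hold exactly, but the relative errors in the subproblems may tend to zero arbitrarily slowly. Conversely, every bounded positive sequence that is not steady, used alongside the constant shift 1, makes the exact method fail on a problem with three variables. We also give rates of convergence, and show that one Newton step per subproblem eventually suffices if the shifts approach positive limits at the rate $o(k^{-1/2})$. No nondegeneracy is assumed.

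## 1. Introduction

We are concerned with the linear program

$$\text{LP}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge0 .$$

A *shifted barrier method* replaces each bound $x_j\ge0$ by a term $-w_j\ln(x_j+s_j)$ in the objective. After each minimization the weights are reset to $w_j=z_js_j$, where $z$ is the latest vector of reduced costs. The shifts $s_j$ are left to the user, and the question is which choices lead to a solution.

Gill, Murray, Saunders and Wright [GMSW87, Theorem 2.1] treat problems with a bounded feasible region. They show that the primal and dual iterates approach the solution sets under a particular rule that generates nonincreasing shifts. They require two properties of any such rule. The shift $s_j^k$ must tend to zero whenever $\liminf_k z_j^k=0$, and no shift may exceed a fixed multiple of any of its earlier values. For approximate minimization, their Theorem 2.2 requires a relative error below $1/(2\,k!)$ in the $k$-th subproblem, together with a sufficient increase in the dual objective.

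When all shifts are equal, the method is the modified barrier method of Polyak [Pol92], who obtained rates of convergence for nondegenerate problems. The result closest to ours is that of Powell [Pow95]. He showed that with a fixed common shift and exact minimization, the primal iterates for a possibly degenerate linear program converge to a Chebyshev center of the solution set, and he gave R-linear rate estimates. For a common parameter, convergence of the multipliers and of *averaged* primal iterates in convex programming is studied in [JP94, PT97], and multiplier rates in [IT95]. Tseng and Bertsekas [TB93] give corresponding results for the exponential penalty.

A separate parameter for each constraint is allowed by Conn, Gould and Toint [CGT97] and by Silva, Eckstein and Humes [SEH01], under rules that, in the present setting, make $s_j$ shrink with $z_j$. Inexact versions of related proximal methods usually assume summable errors (see, e.g., [CLTY20]). To our knowledge, the admissible shift sequences have not been characterized.

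This paper gives such a characterization for bounded shifts. In Section 2 we prove convergence when the shifts that [GMSW87] sends to zero are merely *steady*. Every convergent sequence is steady, so some shifts may stay fixed while others vanish at unrelated rates. Steady shifts may also oscillate forever. The tolerance $1/(2\,k!)$ is replaced by any tolerance tending to zero, and the test on the dual objective is dropped. Section 3 transfers the result to the dual method. Rates of convergence are derived in Section 4 and applied to Newton's method in Section 5. Section 6 shows that the class of steady sequences cannot be enlarged. Two lemmas on scalar sequences are proved in the Appendix.

### 1.1. Notation and background

The matrix $A$ is $m\times n$ with rank $m$, where $1\le m<n$. The dual problem is to maximize $b^T\pi$ subject to $z=c-A^T\pi\ge0$. We assume that LP has a solution. The optimal value is $f^*$, and the primal and dual solution sets are $X^*$ and $\Pi^*$. Norms are Euclidean, $x_J$ is the subvector of $x$ indexed by $J$, and $C$ denotes a constant that is independent of $k$ and may change from line to line.

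**Definition 1.1.** Let $\{\sigma_k\}_{k\ge1}$ be bounded and positive, and let $a_k$ and $g_k$ be the arithmetic and geometric means of $\sigma_1,\dots,\sigma_k$. The sequence is *steady* if
$$\sigma_k-a_k\to0\quad\text{and}\quad\sigma_k-g_k\to0 .$$

By Lemma A.1, every positive sequence with a finite limit, zero included, is steady. For sequences bounded away from zero and infinity, steadiness is slow variation in the sense of Karamata. An example is $2+\sin\ln\ln(k+2)$.

Given $s\ge0$ and $x\in X^*$, list the ratios $x_j/s_j$ with $s_j>0$ in nondecreasing order. An *$s$-center* is a point of $X^*$ whose list is lexicographically largest. One exists whenever $X^*$ is bounded. This is a weighted version of the center in [Pow95].

We use two classical results.

* *Hoffman's bound* [Hof52]. The distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the norm of the violation.
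* *Conformal decomposition* [Roc69]. The elementary vectors of a subspace $R\subset\mathbb R^n$ are its nonzero vectors of minimal support, and finitely many of them have unit length. Every $v\in R$ is a positive combination of elementary vectors $u$ such that $u_jv_j>0$ whenever $u_j\ne0$.

## 2. The Primal Method with Variable Shifts

In this section, and in Sections 4 and 5, we assume that $X^*$ is bounded. Let $z^0>0$ be arbitrary. Given shifts $s^k>0$, the $k$-th subproblem is

$$\underset{x}{\text{minimize}}\ \ c^Tx-\sum_{j=1}^n z_j^{k-1}s_j^k\ln(x_j+s_j^k)\quad\text{subject to}\quad Ax=b .\tag{2.1}$$

Boundedness of $X^*$ implies that $c-A^T\pi>0$ for some $\pi$. Hence (2.1) has compact level sets and a unique minimizer. We accept as an approximate solution any pair $(x^k,\pi^k)$ that satisfies, with $z^k=c-A^T\pi^k$,

$$Ax^k=b,\qquad x^k+s^k>0,\qquad z_j^k(x_j^k+s_j^k)=\psi_j^k\,z_j^{k-1}s_j^k\quad(j=1,\dots,n),\tag{2.2}$$

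where the *relative error* $\epsilon_k=\max_j|\psi_j^k-1|$ is less than one. Exact minimization corresponds to $\epsilon_k=0$. By induction, $z^k>0$. For $k\ge1$ the dual gap is

$$G_k=f^*-b^T\pi^k=x^Tz^k\ge0\qquad\text{for every }x\in X^*.\tag{2.3}$$

### 2.1. The role of sign patterns

Define $y_j^k=s_j^k(z_j^{k-1}/z_j^k-1)$. Then $x_j^k+s_j^k=\psi_j^k(y_j^k+s_j^k)$, so $y^k=x^k$ in the exact method. For every real $t$,

$$z_j^{k-1}-(1+t)z_j^k=\frac{z_j^k}{s_j^k}\,(y_j^k-ts_j^k).\tag{2.4}$$

The factors $z_j^k/s_j^k$ may differ by arbitrarily many orders of magnitude, so we need estimates that depend only on signs. Two vectors *have the same signs* if corresponding components are both positive, both negative or both zero. Part (a) of the next lemma is a form of the known bound on scaled projections (see Stewart [Ste89]).

**Lemma 2.1.** *Let $R\subset\mathbb R^n$ be a subspace and let $\hat x\in\mathbb R^n$. There are constants $C,\delta>0$ such that the following statements hold whenever $v\in R$ and $y\in\mathbb R^n$ have the same signs.*

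(a) $\|y\|\le C\operatorname{dist}(y,R^\perp)$.

(b) *If $d=\operatorname{dist}(y,\hat x+R^\perp)\le\delta$, then $\hat x^Tv\ge0$, and for each $j$ either $|y_j|\le Cd$ or $|v_j|\le C\,\hat x^Tv$.*

**Proof.** We may assume $v\ne0$. Let $\mu$ be the least nonzero value among the numbers $|u_j|$ and $|\hat x^Tu|$, as $u$ ranges over the unit elementary vectors of $R$. Write $v=\sum\lambda_uu$ conformally, with $\lambda_u>0$. Each $u$ in this sum satisfies

$$u^Ty=\sum_i|u_i||y_i|\ge\mu|y_j|\qquad\text{whenever }u_j\neq0 .$$

Every $j$ with $y_j\ne0$ is in the support of such a $u$, and $u^Ty\le\operatorname{dist}(y,R^\perp)$. This proves (a).

For (b), take $\delta=\mu/2$. Since $|u^Ty-u^T\hat x|\le d$, each $u$ in the sum has $u^T\hat x>-\mu$. Hence $u^T\hat x=0$ or $u^T\hat x\ge\mu$, and so $\hat x^Tv\ge0$. If $j$ is in the support of a term with $u^T\hat x=0$, then $\mu|y_j|\le u^Ty\le d$. Otherwise $|v_j|\le\sum_{u:\,u_j\ne0}\lambda_u\le\hat x^Tv/\mu$. ∎

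The next lemma holds for all bounded shifts. Its last part bounds the step by the change in the objective, as Tseng and Luo [TL92] do for affine scaling.

**Lemma 2.2.** *Suppose that $\{s^k\}$ is bounded and $\epsilon_k\to0$. Let $\omega_k=\epsilon_k+|G_{k-1}-G_k|$.*

(a) *The sequences $\{x^k\}$ and $\{y^k\}$ are bounded, and $x^k-y^k=O(\epsilon_k)$.*

(b) *The sequence $\{G_k\}$ is eventually nonincreasing. In particular, it converges and $\omega_k\to0$.*

(c) *$\min\{z_j^k,1\}\,|x_j^k|=O(\omega_k)$ for each $j$, and $c^Tx^k-b^T\pi^k=O(\omega_k)$.*

(d) *$\limsup\|z^k\|^{1/k}\le1$. If $\sum\epsilon_k<\infty$, then $\{z^k\}$ and $\{\pi^k\}$ converge.*

**Proof.** Fix $x^*\in X^*$ and let $R=\operatorname{range}A^T$. For $k\ge2$, the vector $v^k=z^{k-1}-z^k$ lies in $R$ and has the same signs as $y^k$. Moreover, $(x^*)^Tv^k=G_{k-1}-G_k$.

We have $\|x^k-y^k\|\le\epsilon_k(\|y^k\|+\|s^k\|)$ and $x^k-x^*\in R^\perp$. Lemma 2.1(a) therefore gives $\|y^k\|\le C(\|x^*\|+\epsilon_k\|y^k\|+\epsilon_k\|s^k\|)$, and (a) follows.

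Consequently $\operatorname{dist}(y^k,x^*+R^\perp)=O(\epsilon_k)$, and Lemma 2.1(b) applies with $\hat x=x^*$ for large $k$. It gives (b). It also shows that either $|y_j^k|\le C\epsilon_k$ or $z_j^k|y_j^k|\le Cs_j^k(G_{k-1}-G_k)$, which proves the first part of (c).

The polyhedron $\{z\in c+R: z\ge0,\ (x^*)^Tz\le\sup_kG_k\}$ is the sum of a polytope contained in it and its recession cone. Thus $z^k=p^k+q^k$, where $\{p^k\}$ is bounded, $0\le p^k\le z^k$, $q^k\in R$ and $(x^*)^Tq^k=0$. Since $x^k-x^*\in R^\perp$, we have $(x^k)^Tq^k=0$. Hence
$$c^Tx^k-b^T\pi^k=(z^k)^Tx^k=(p^k)^Tx^k=O(\omega_k).$$

For (d), let $\tilde v_j^k=\psi_j^kz_j^{k-1}-z_j^k=z_j^kx_j^k/s_j^k$. This vector has the same signs as $x^k$, which lies in the subspace $N=\ker A+\mathbb Rx^*$. Lemma 2.1(a), applied to $N$, gives $\|\tilde v^k\|\le C\operatorname{dist}(\tilde v^k,N^\perp)$. Now $N^\perp=\{v\in R:(x^*)^Tv=0\}$, so $\operatorname{dist}(v^k,N^\perp)\le C|G_{k-1}-G_k|$. Since $\|\tilde v^k-v^k\|\le\epsilon_k\|z^{k-1}\|$, we obtain

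$$\|z^k-z^{k-1}\|\le C\big(\epsilon_k\|z^{k-1}\|+|G_{k-1}-G_k|\big).\tag{2.5}$$

By (b), $\sum|G_{k-1}-G_k|<\infty$. Therefore $\|z^k\|\le C\exp(C\sum_{l\le k}\epsilon_l)$, which proves the first claim. If $\sum\epsilon_k<\infty$, then $\{z^k\}$ is bounded and the right-hand side of (2.5) is summable. Thus $z^k$ converges, and so does $\pi^k$ because $A$ has full row rank. ∎

### 2.2. Convergence with steady shifts

Our assumption on the method is the following.

**Condition (S).** The shifts are bounded, $\epsilon_k\to0$, and $\{s_j^k\}$ is steady for each $j$ such that $\liminf_kz_j^k=0$.

The condition holds for the methods of Theorems 2.1 and 2.2 of [GMSW87]. The requirement on the shifts can be met in advance by making all $n$ sequences steady.

Let $E$ be the set of indices whose shift sequence is not steady. Let $a_j^k$ and $g_j^k$ be the arithmetic and geometric means of $s_j^1,\dots,s_j^k$, and let $\bar y^k=\frac1k\sum_{l\le k}y^l$. Applying the arithmetic–geometric mean inequality to the numbers $y_j^l+s_j^l=s_j^lz_j^{l-1}/z_j^l$ gives

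$$\bar y_j^k+a_j^k\ \ge\ g_j^k\,(z_j^0/z_j^k)^{1/k}.\tag{2.6}$$

This is a variable-shift form of the averaging argument in [TB93, JP94, PT97].

**Lemma 2.3.** *Under (S), $G_k\to0$ and $c^Tx^k\to f^*$. Moreover, $x_E^k\to0$, and $x_E=0$ for every $x\in X^*$.*

**Proof.** For $j\in E$ we have $\liminf z_j^k>0$, so Lemma 2.2 gives $x_j^k\to0$ and $\bar y_j^k\to0$. For $j\notin E$ we have $a_j^k-g_j^k\to0$, so (2.6) and Lemma 2.2(d) give $\liminf\bar y_j^k\ge0$. Also $Ay^k\to b$ and $c^Ty^k\to f^*-\lim G_k$. A cluster point of $\{\bar y^k\}$ is therefore feasible, with objective value $f^*-\lim G_k$. Hence $G_k\to0$ and $c^Tx^k\to f^*$. The last assertion follows from $0\le x_jz_j^k\le G_k$. ∎

It remains to pass from averages to iterates. We do this one component at a time, on long intervals of iterations over which the shifts are almost constant.

Fix indices $k_i\to\infty$ such that $s^{k_i}\to\bar s$. Say that a statement about $k$ holds *on the windows* if, for each $\theta\in(0,1)$, it holds for all $k\in[\theta k_i,k_i]$ once $i$ is large enough. Write $\alpha_k\rightsquigarrow\alpha$ if, for each $\varepsilon>0$, the inequality $|\alpha_k-\alpha|\le\varepsilon$ holds on the windows. Ordinary convergence implies $\alpha_k\rightsquigarrow\alpha$, which in turn implies $\alpha_{k_i}\to\alpha$.

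If a statement holds on the windows and $\theta\in(0,1)$ is fixed, then for $k$ on the windows it holds at every $l\in[\theta k,k]$. It follows that if $\{\alpha_k\}$ is bounded and $\alpha_k\rightsquigarrow\alpha$, then $\frac1k\sum_{l\le k}\alpha_l\rightsquigarrow\alpha$. By Lemma A.1(b) and Definition 1.1,

$$s_j^k\rightsquigarrow\bar s_j,\qquad a_j^k\rightsquigarrow\bar s_j,\qquad g_j^k\rightsquigarrow\bar s_j\qquad(j\notin E).\tag{2.7}$$

Let $F=\{j:\bar s_j>0\}$, and let $\xi$ be an $\bar s$-center.

**Lemma 2.4.** *Assume (S). Let $D$ be an index set such that $E\subset D$, $F\not\subset D$ and $x_D^k\rightsquigarrow\xi_D$. Let $J$ be the complement of $D$, and put*
$$\Delta_k=\epsilon_k+|c^Tx^k-f^*|+\|x_D^k-\xi_D\|+\|s_J^k-\bar s_J\| .$$
*Then there are $r\in F\setminus D$ and $\rho\in(0,1)$ such that $|x_r^k-\xi_r|\le C(\Delta_k+\rho^k)$ on the windows. In particular, $x_r^k\rightsquigarrow\xi_r$.*

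**Proof.** Note that $\Delta_k\rightsquigarrow0$. In this proof, $o(1)$ denotes a quantity that tends to zero in the same sense.

*Step 1: choice of $r$.* Let $t=\min_{j\in F\setminus D}\xi_j/\bar s_j\ge0$ and
$$Y=\{x: Ax=b,\ \ c^Tx=f^*,\ \ x_D=\xi_D,\ \ x_J\ge t\bar s_J\}.$$
Then $\xi\in Y\subset X^*$. We claim that some $r\in F\setminus D$ satisfies $x_r=t\bar s_r$ for all $x\in Y$. If not, averaging gives a point $x\in Y$ with $x_j>t\bar s_j$ for all $j\in F\setminus D$. Its list of ratios has the same entries below $t$ as the list of $\xi$, and fewer entries equal to $t$. It is therefore lexicographically larger, which contradicts the choice of $\xi$.

*Step 2: a component whose multiplier is not too small is near $t\bar s_j$.* Let
$$L=\{d_J: Ad=0,\ c^Td=0,\ d_D=0\},\qquad \hat x=\xi_J-t\bar s_J\ge0 .$$
For $k\ge1$ we have $z_J^k\in L^\perp$, since $(z_J^k)^Td_J=(c-A^T\pi^k)^Td=0$. Applying Hoffman's bound to the equations in the definition of $Y$ gives

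$$\operatorname{dist}(y_J^k-ts_J^k,\ \hat x+L)\le C\Delta_k .\tag{2.8}$$

Let $\delta$ be the constant of Lemma 2.1 for the subspace $L^\perp$ and the vector $\hat x$. Choose $\eta>0$ with $3\eta\sup_k\|s^k\|\le\delta/2$. On the windows, $y_J^k-(t+3\eta)s_J^k$ is within $\delta$ of $\hat x+L$. By (2.4), it has the same signs as $z_J^{k-1}-(1+t+3\eta)z_J^k\in L^\perp$. Lemma 2.1(b) then shows that $\gamma_k=\hat x^Tz_J^k\ge0$ satisfies
$$\gamma_{k-1}\ge(1+t+3\eta)\gamma_k\quad\text{on the windows.}$$
Iterate this inequality from $l=\lceil\theta k\rceil$, where $\gamma_l\le2^l$ by Lemma 2.2(d). For a sufficiently small fixed $\theta$, we obtain

$$\gamma_{k-1}\le2^l(1+t+3\eta)^{-(k-1-l)}\le(1+t+2\eta)^{-k}\quad\text{on the windows.}\tag{2.9}$$

Now apply Lemma 2.1(b) to $v=z_J^{k-1}-(1+t)z_J^k$ and $y_J^k-ts_J^k$. Since $\hat x^Tv\le\gamma_{k-1}$, relations (2.4) and (2.8) show that, on the windows, each $j\in J$ satisfies
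$$|y_j^k-ts_j^k|\le C\Delta_k\qquad\text{or}\qquad z_j^k\,|y_j^k-ts_j^k|\le C\gamma_{k-1}.$$
Put $\rho=(1+t+\eta)/(1+t+2\eta)$. By (2.9), the following implication holds on the windows for each $j\in J$:

$$z_j^k\ge(1+t+\eta)^{-k}\quad\Longrightarrow\quad|y_j^k-t\bar s_j|\le C(\Delta_k+\rho^k).\tag{2.10}$$

*Step 3: the averages approach $Y$.* Fix $j\in F\setminus D$ and $\theta\in(0,1)$, and let $\nu_k=\max\{1,(1+t)^kz_j^k\}$. If $\nu_k>1$, the premise of (2.10) holds. On the windows this gives
$$z_j^{k-1}/z_j^k=1+y_j^k/s_j^k\ge(1+t)e^{-\theta}.$$
Thus $\nu_k\le e^\theta\nu_{k-1}$ on the windows, whether or not $\nu_k>1$. Iterating from $\lceil\theta k\rceil$ and using Lemma 2.2(d), we find that $\nu_k\le e^{\theta k}(2+2t)^{\lceil\theta k\rceil}$ on the windows. Since $\theta$ is arbitrary, $(z_j^0/z_j^k)^{1/k}\ge1+t-o(1)$. Relations (2.6) and (2.7) now give
$$\bar y_j^k\ge t\bar s_j-o(1).$$
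The same inequality holds for $j\in J\setminus F$, because then $\bar y_j^k>-a_j^k\rightsquigarrow0$. In addition, $A\bar y^k\to b$, $c^T\bar y^k\to f^*$ and $\bar y_D^k\rightsquigarrow\xi_D$. By Hoffman's bound, $\operatorname{dist}(\bar y^k,Y)\rightsquigarrow0$.

*Step 4: the multiplier $z_r^k$ is not too small.* Steps 1 and 3 imply that $\bar y_r^k\rightsquigarrow t\bar s_r=\xi_r$. Since $\bar s_r>0$, (2.6) gives
$$(z_r^0/z_r^k)^{1/k}\le(\bar y_r^k+a_r^k)/g_r^k\rightsquigarrow1+t .$$
Hence the premise of (2.10) holds on the windows for $j=r$. The result follows from (2.10) and Lemma 2.2(a). ∎

**Theorem 2.1.** *(Convergence with steady shifts.) Suppose that $X^*$ is nonempty and bounded, and that the iterates satisfy (2.2) and (S).*

(i) *$\operatorname{dist}(x^k,X^*)\to0$ and $\operatorname{dist}(\pi^k,\Pi^*)\to0$.*

(ii) *If $s^{k_i}\to\bar s$ along a subsequence and $\xi$ is an $\bar s$-center, then $x_j^{k_i}\to\xi_j$ for every $j$ with $\bar s_j>0$. In particular, if $s^k\to\bar s>0$, then $x^k$ converges to the unique $\bar s$-center.*

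(iii) *If $\sum\epsilon_k<\infty$, then $\pi^k$ converges to a point of $\Pi^*$.*

**Proof.** We begin with (ii). By Lemma 2.3, $x_D^k\rightsquigarrow\xi_D$ for $D=E$. Lemma 2.4 enlarges $D$ by one index at a time until $F\subset D$. This proves the first assertion of (ii), and the second follows from it.

For (i), let $\bar x$ be a cluster point of the bounded sequence $\{x^k\}$. Choose $k_i$ so that $x^{k_i}\to\bar x$ and $s^{k_i}\to\bar s$ for some $\bar s$. If $\bar s_j>0$, then $\bar x_j\ge0$ by (ii). If $\bar s_j=0$, then $\bar x_j\ge0$ by (2.2). Since $A\bar x=b$ and $c^T\bar x=f^*$, we have $\bar x\in X^*$. The multipliers are dual feasible, so Hoffman's bound gives $\operatorname{dist}(\pi^k,\Pi^*)\le CG_k\to0$.

Part (iii) follows from (i) and Lemma 2.2(d). ∎

**Corollary 2.1.** *Suppose that $X^*$ is nonempty and bounded, and that (2.2) holds with $\sum\epsilon_k<\infty$. Let $s^k=\phi(z^{k-1})$, where $\phi$ is bounded and continuous on the nonnegative orthant and positive on its interior. Then the conclusions of Theorem 2.1 hold.*

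**Proof.** By Lemma 2.2(d), $z^k$ converges. Hence every shift sequence converges and is steady. ∎

Part (i) cannot in general be strengthened to convergence of $x^k$. For the single constraint $x_1+x_2=1$ with $z^0=c=(1,1)$, the exact iterates satisfy $x_1^k/x_2^k=s_1^k/s_2^k$, and this ratio need not converge for steady shifts. Nor can $\epsilon_k\to0$ be replaced by a fixed tolerance. If the dual solution is unique, its $j$-th reduced cost is positive and $s_j^k=1$, then (i) and (2.2) force $\psi_j^k\to1$.

## 3. The Method for the Dual Linear Program

The dual method starts from any $x^0>0$ and approximately minimizes
$$-b^T\pi-\sum_{j=1}^nx_j^{k-1}s_j^k\ln\big((c-A^T\pi)_j+s_j^k\big).$$
With $z^k=c-A^T\pi^k$, the counterpart of (2.2) is

$$Ax^k=b,\qquad z^k+s^k>0,\qquad x_j^k(z_j^k+s_j^k)=\psi_j^k\,x_j^{k-1}s_j^k,\tag{3.1}$$

where again $\epsilon_k=\max_j|\psi_j^k-1|<1$.

**Theorem 3.1.** *(Convergence of the dual method.) Suppose that $\Pi^*$ is nonempty and bounded, and that (3.1) holds with bounded positive shifts and $\epsilon_k\to0$. Suppose also that $\{s_j^k\}$ is steady whenever $\liminf_kx_j^k=0$. Then $\operatorname{dist}(x^k,X^*)\to0$ and $\operatorname{dist}(\pi^k,\Pi^*)\to0$. If $\sum\epsilon_k<\infty$, then $x^k$ converges. If $s^k\to\bar s>0$, then $\pi^k$ converges.*

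**Proof.** Let the columns of $Z$ be a basis of $\ker A$, and let $A\tilde x=b$. In terms of $z$, the dual problem is to minimize $\tilde x^Tz$ subject to $Z^Tz=Z^Tc$ and $z\ge0$. This problem is in standard form and has a bounded solution set. Its reduced-cost vectors $\tilde x-Zq$ are exactly the solutions of $Ax=b$, and the optimal ones form $X^*$. For this problem, (2.2) is (3.1), so Theorem 2.1 applies. ∎

## 4. Rates of Convergence

We return to the primal method. Let $B$ be the set of indices $j$ such that $x_j>0$ for some $x\in X^*$. It is nonempty if $b\ne0$. For $s\ge0$, define
$$\tau(s)=\sup\{t\ge0:\ x_B\ge ts_B\text{ for some }x\in X^*\}.$$
Some $x^\circ\in X^*$ has $x_B^\circ>0$, so $\tau$ is bounded away from zero on bounded sets. It is infinite exactly when $s_B=0$.

**Theorem 4.1.** *(Rate of the dual gap.) Under the assumptions of Theorem 2.1, with $b\ne0$,*
$$G_k\le\frac{1+o(1)}{1+\tau(s^k)}\,G_{k-1}.\tag{4.1}$$
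*Thus $G_k\to0$ at least Q-linearly, however slowly $\epsilon_k$ tends to zero. If $s^k\to\bar s$, then*
$$\lim_{k\to\infty}G_k^{1/k}=\limsup_{k\to\infty}\frac{G_k}{G_{k-1}}=\frac1{1+\tau(\bar s)},$$
*and the convergence is superlinear if and only if $\bar s_B=0$.*

**Proof.** Taking $x=x^\circ$ in (2.3) gives $0<\|z_B^k\|\le CG_k$. Since $\operatorname{dist}(y^k,X^*)\to0$, it follows from (2.3) that
$$U\equiv(z_B^k)^Ty_B^k=(1+o(1))G_k,\qquad U'\equiv(z_B^{k-1})^Ty_B^k=(1+o(1))G_{k-1}.$$
Relation (2.3) also gives $\tau(s^k)\,(s_B^k)^Tz_B^k\le G_k$. By (2.4) and the Cauchy–Schwarz inequality,
$$U'-U=\sum_{j\in B}\frac{z_j^k(y_j^k)^2}{s_j^k}\ \ge\ \frac{U^2}{(s_B^k)^Tz_B^k}\ \ge\ \tau(s^k)\frac{U^2}{G_k}.$$
This proves (4.1).

Suppose that $s^k\to\bar s$. If $x\in X^*$ satisfies $x_B\ge t\bar s_B$ and $0<\lambda<1$, then $(1-\lambda)x_B+\lambda x_B^\circ\ge(1-\lambda)ts_B^k$ for large $k$. Hence $\liminf\tau(s^k)\ge\tau(\bar s)$, and
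$$\limsup G_k^{1/k}\le\limsup G_k/G_{k-1}\le1/(1+\tau(\bar s)).$$
This settles the case $\bar s_B=0$.

Otherwise let $\xi$ be an $\bar s$-center. Some $j\in B$ with $\bar s_j>0$ has $\xi_j/\bar s_j\le\tau(\bar s)$. By Theorem 2.1(ii), $z_j^{k-1}/z_j^k\to1+\xi_j/\bar s_j$. Since $G_k\ge x_j^\circ z_j^k$, we obtain $\liminf G_k^{1/k}\ge1/(1+\tau(\bar s))$. ∎

**Theorem 4.2.** *(Rate of the primal iterates.) Under the assumptions of Theorem 4.1, suppose that $s^k\to\bar s>0$, and let $\xi$ be the $\bar s$-center. Then for some $\rho\in(0,1)$,*
$$\|x^k-\xi\|=O\big(\epsilon_k+\|s^k-\bar s\|+\rho^k\big).$$

**Proof.** Lemma 2.2(c) and Theorem 4.1 give $|c^Tx^k-f^*|=O(\epsilon_k+\rho^k)$ for some $\rho<1$. Take $k_i=i$, so that "on the windows" means "for all large $k$". Here $E$ is empty. Apply Lemma 2.4 $n$ times, starting from $D=\emptyset$ and increasing $\rho$ when necessary. At each application $\Delta_k$ has the stated order, and hence so does the error in the new component. ∎

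## 5. Newton's Method

Polyak [Pol92] showed that the subproblems eventually become easy for Newton's method when the problem is nondegenerate. Because Theorem 2.1 permits loose tolerances, a result of this kind holds for degenerate problems too.

Let $w_j=z_j^{k-1}s_j^k$ and $q=x^{k-1}+s^k$. If $q>0$, the Newton step $p$ for (2.1) at $x^{k-1}$ and its multiplier $\pi^+$ are determined by

$$Ap=0,\qquad z_j^+\equiv(c-A^T\pi^+)_j=\frac{w_j}{q_j}\Big(1-\frac{p_j}{q_j}\Big).\tag{5.1}$$

Consider the following implementation. If $k\ge2$, $q>0$, and the pair $(x^{k-1}+p,\pi^+)$ satisfies (2.2) with $\epsilon_k\le1/(2k)$, accept it. Otherwise compute, by any means, a pair that meets this tolerance.

**Theorem 5.1.** *(One Newton step per subproblem.) Suppose that $X^*$ is nonempty and bounded, $b\ne0$, and $\|s^k-\bar s\|=o(k^{-1/2})$ for some $\bar s>0$. Then the single Newton step is accepted for all large $k$.*

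**Proof.** Theorem 4.2 applies however the pairs are produced, and gives $x^k-\xi=o(k^{-1/2})$. In particular, $q\to\xi+\bar s>0$. By (2.2) and (5.1),
$$z_j^k-z_j^+=\frac{w_j}{q_j^2}\,(p_j+d_j),\qquad\text{where}\quad d_j=\frac{\psi_j^kq_j^2}{x_j^k+s_j^k}-q_j=o(k^{-1/2}).$$
Thus $p+d$ has the same signs as a vector in $\operatorname{range}A^T$. Since $Ap=0$, Lemma 2.1(a) gives $\|p+d\|\le C\|d\|$. Hence $p=o(k^{-1/2})$, and $q+p>0$ for large $k$. Finally, (5.1) gives
$$z_j^+(q_j+p_j)=w_j(1-p_j^2/q_j^2).$$
The relative error of the Newton pair is therefore $o(1/k)$. ∎

In particular, fixed shifts eventually give Q-linear convergence of the dual gap at the cost of one linear system per iteration.

## 6. Limits on the Choice of Shifts

### 6.1. Periodic behavior

Bounding the shifts above and away from zero does not even ensure that the multipliers approach a solution. Consider the problem of minimizing $x_5$ subject to $x\ge0$ and
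$$x_1-x_3-x_5=-4,\qquad x_2+x_3-x_5=2,\qquad x_3+x_4=6 .$$
Its unique solution is $(0,0,3,3,1)$. The vectors $c-A^T\pi$ are those with $z_1+z_3=z_2+z_4$ and $z_1+z_2+z_5=1$.

Put $\lambda_k=2^{-k-4}$ and $\delta_k=5\lambda_k/(1-5\lambda_k)$. For even $k$, let
$$\begin{aligned}z^k&=(\lambda_k,\ 4\lambda_k,\ 9\lambda_k,\ 6\lambda_k,\ 1-5\lambda_k),\\ x^k&=(1-\delta_k,\ -3-\delta_k,\ 5,\ 1,\ -\delta_k),\\ s^k&=\big(\tfrac17(1-\delta_k),\ 6+2\delta_k,\ 15,\ \tfrac12,\ 1\big).\end{aligned}$$
For odd $k$, use the same formulas with components 1 and 2 interchanged and components 3 and 4 interchanged. Substitution shows that (2.2) holds with $\epsilon_k=0$ for all $k\ge1$, and that the shifts used lie in $[\frac1{10},15]$. However, $\pi^k\to0$, so $b^T\pi^k\to0<f^*=1$.

### 6.2. Necessity of steadiness

We now show that every failure of steadiness is detected by a problem with the constraints

$$x_1+\alpha x_2=\alpha\beta,\qquad\kappa x_2+x_3=\zeta,\qquad x\ge0,\tag{6.1}$$

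and cost vector $c=(1,\alpha+\kappa,1)$, where $\alpha\ge1$ and $\beta,\zeta,\kappa>0$. The feasible region is a segment, and all its points are optimal. We use shifts of the form $s^k=(p_k,p_k,q_k)$.

**Lemma 6.1.** *Let $\{p_k\}$ and $\{q_k\}$ be bounded positive sequences, one of which is identically 1. Let $\alpha\ge1$ and $\beta,\zeta,\gamma>0$. Suppose that for all $k$ in an infinite set $K$,*

$$\frac1k\sum_{l=1}^k\Big[\ln\Big(1+\frac{\alpha\beta}{p_l}\Big)-(\alpha+1)\ln\Big(1+\frac\zeta{q_l}\Big)\Big]\ge\gamma\quad\text{and}\quad\frac{\zeta p_{k+1}}{q_{k+1}}\ge(1+\gamma)\beta.\tag{6.2}$$

*Choose $\kappa>0$ so that $(1-\kappa\beta/\zeta)(1+\gamma)>1$. Then the exact method for (6.1), started at any $z^0>0$, has $\liminf x_1^k<0$.*

**Proof.** For $k\ge1$ we have $z_2^k=\alpha z_1^k+\kappa z_3^k$. Put $\lambda_k=\alpha z_1^k/z_2^k\in(0,1)$ and $r_j^k=z_j^{k-1}/z_j^k=1+x_j^k/s_j^k$. Then

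$$\frac1{r_2^k}=\frac{\lambda_{k-1}}{r_1^k}+\frac{1-\lambda_{k-1}}{r_3^k}\qquad(k\ge2),\tag{6.3}$$

so $r_2^k$ lies between $r_1^k$ and $r_3^k$. If $x_2^k\le0$, the constraints would give $r_1^k,r_3^k>1\ge r_2^k$. Therefore $x_2^k>0$ and $x_3^k<\zeta$ for $k\ge2$.

Assume, for a contradiction, that $\liminf x_1^k\ge0$. We first show that $\liminf r_1^k\ge1$. This is clear if $p_k\equiv1$. If $q_k\equiv1$ and $x_1^k<0$, then $x_2^k>\beta$ and $r_1^k<1<r_2^k\le r_3^k$. Hence $p_k>\beta/\zeta$, and $r_1^k\ge1-|x_1^k|\zeta/\beta$, as required.

Next, for $k\ge2$,
$$r_1^k(r_2^k)^\alpha\ \ge\ r_1^k(1+\alpha x_2^k/p_k)\ \ge\ \min\{r_1^k,1\}\,(1+\alpha\beta/p_k).$$
The first inequality is Bernoulli's. The second follows by expanding the product if $x_1^k\ge0$, and from $x_2^k>\beta$ otherwise. With $u_j^k=-\ln z_j^k$, taking logarithms and summing gives
$$u_1^k+\alpha u_2^k\ge\sum_{l\le k}\ln(1+\alpha\beta/p_l)-o(k).$$
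On the other hand, $z_2^k\ge\kappa z_3^k$ and $x_3^k<\zeta$ imply
$$u_2^k\le\sum_{l\le k}\ln(1+\zeta/q_l)+O(1).$$
By (6.2), $u_1^k-u_2^k\ge\gamma k-o(k)$ for $k\in K$. Thus $\lambda_k\to0$ along $K$.

Consider iteration $k+1$ as $k\to\infty$ in $K$, and omit the iteration index. We have $x_2\le\beta+o(1)$, and (6.2) gives $p\ge\min\{1,\beta/\zeta\}$. Hence $r_2$ is bounded. By (6.3), $1/r_2\le1/r_3+o(1)$, so $r_3\le r_2+o(1)$. Since $p$ is bounded,
$$px_3/q\le x_2+o(1)\le\beta+o(1).$$
But $x_3\ge\zeta-\kappa\beta-o(1)$, so (6.2) gives $px_3/q\ge(1-\kappa\beta/\zeta-o(1))(1+\gamma)\beta$. This contradicts the choice of $\kappa$. ∎

**Theorem 6.1.** *(Characterization of the admissible shifts.) For a bounded positive sequence $\{\sigma_k\}$, the following are equivalent.*

(a) *The sequence is steady.*

(b) *For every linear program with a nonempty bounded solution set, every $z^0>0$, and every assignment of either $s_j^k\equiv1$ or $s_j^k\equiv\sigma_k$ to each variable, the exact method satisfies $\operatorname{dist}(x^k,X^*)\to0$.*

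*If (a) fails, then $\liminf x_1^k<0$ for some such assignment and some problem of the form (6.1).*

**Proof.** Theorem 2.1 shows that (a) implies (b). For the remaining claims, suppose that (6.2) cannot be met with $(p_k,q_k)=(\sigma_k,1)$ or with $(p_k,q_k)=(1,\sigma_k)$. By Lemma 6.1, it suffices to show that $\{\sigma_k\}$ is then steady. For $\eta>0$, define

$$h_k(\eta)=\eta k\Big/\sum_{l=1}^k\ln(1+\eta/\sigma_l).\tag{6.4}$$

Let $0<u<v$ and $w=\sqrt{uv}$. Choose $\alpha\ge1$ such that $(\alpha+1)/\alpha<w/u=v/w$. We rule out two possibilities.

*Case 1: $h_k(\eta)\le u$ and $\sigma_{k+1}\ge v$ for infinitely many $k$.* Take $(p_k,q_k)=(\sigma_k,1)$, $\beta=\eta/\alpha$ and $\zeta=\beta/w$. For these $k$, the mean in (6.2) is at least
$$\frac\eta u-\frac{(\alpha+1)\eta}{\alpha w}>0,$$
and $\zeta p_{k+1}/q_{k+1}\ge(v/w)\beta$. Hence (6.2) holds for some $\gamma>0$, contrary to assumption.

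*Case 2: $h_k(\eta)\ge v$ and $\sigma_{k+1}\le u$ for infinitely many $k$.* Take $(p_k,q_k)=(1,\sigma_k)$, $\beta=\eta/w$ and $\zeta=\eta$. For these $k$, we have $\zeta p_{k+1}/q_{k+1}\ge(w/u)\beta$, and the mean in (6.2) is at least
$$\ln(1+\alpha\eta/w)-(\alpha+1)\eta/v .$$
Since $\alpha/w>(\alpha+1)/v$, this is positive for all $\eta$ below a threshold $\eta_0(u,v)>0$. Case 2 is therefore impossible for such $\eta$.

Given $\varepsilon>0$, consider the finitely many pairs $(u,v)=(i\varepsilon,(i+1)\varepsilon)$ with $1\le i\le\lceil\sup_k\sigma_k/\varepsilon\rceil$. Choose $\eta\le\varepsilon$ below all their thresholds. If $|\sigma_{k+1}-h_k(\eta)|>2\varepsilon$, one of these pairs lies between $\sigma_{k+1}$ and $h_k(\eta)$. By Cases 1 and 2, this happens only finitely often. Lemma A.2 now shows that $\{\sigma_k\}$ is steady. ∎

The theorem concerns guarantees that hold for all problems and all assignments. It does not say that unsteady shifts fail on every problem, or that they fail when all variables share one shift.

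For shifts confined to a compact subset of $(0,\infty)$, we obtain a sharp limit on the speed of adjustment. By Lemma A.1(c), changes of size $o(1/k)$ per iteration are always admissible. For any $\delta\in(0,1)$, the sequence $1+\delta\sin\ln k$ changes by at most $\delta/k$, but it violates (A.1) and is not admissible.

## Appendix

Here $\{\sigma_k\}$ is a bounded positive sequence, with means $a_k$ and $g_k$ as in Definition 1.1. Consider the condition

$$\lim_{k\to\infty}\ \max_{\theta k\le l\le k}|\sigma_l-\sigma_k|=0\qquad\text{for every }\theta\in(0,1).\tag{A.1}$$

**Lemma A.1.** (a) *A convergent sequence is steady.* (b) *A steady sequence satisfies (A.1).* (c) *If $\inf\sigma_k>0$ and (A.1) holds, the sequence is steady.*

**Proof.** For (a), take Cesàro means of $\sigma_k$ and of $\ln\sigma_k$ if the limit is positive. If the limit is zero, use $0<g_k\le a_k$.

For (b), note that $a_k-a_{k-1}=(\sigma_k-a_k)/(k-1)=o(1/k)$. Thus $\{a_k\}$ satisfies (A.1), and so does $\{\sigma_k\}$.

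For (c), write $\sigma_k-a_k$ and $\ln\sigma_k-\ln g_k$ as the means over $l\le k$ of $\sigma_k-\sigma_l$ and $\ln\sigma_k-\ln\sigma_l$. The terms with $l<\theta k$ contribute $O(\theta)$, and the others contribute $o(1)$. Since $\theta$ is arbitrary, both means tend to zero. ∎

**Lemma A.2.** *Let $h_k(\eta)$ be given by (6.4). Suppose that for each $\varepsilon>0$ there is $\eta\in(0,\varepsilon]$ such that $|\sigma_{k+1}-h_k(\eta)|\le2\varepsilon$ for all large $k$. Then $\{\sigma_k\}$ is steady.*

**Proof.** Fix $\varepsilon$ and $\eta$, and put $\sigma_k'=\eta/\ln(1+\eta/\sigma_k)$. Then $\sigma_k\le\sigma_k'\le\sigma_k+\eta$, and $h_k=h_k(\eta)$ is the harmonic mean of $\sigma_1',\dots,\sigma_k'$. For large $k$ we have $|\sigma_{k+1}'-h_k|\le3\varepsilon$, and
$$h_{k+1}-h_k=\frac{h_k(\sigma_{k+1}'-h_k)}{k\sigma_{k+1}'+h_k}.$$
If $\sigma_{k+1}'\ge h_k/2$, then $|h_{k+1}-h_k|\le6\varepsilon/(k+2)$. Otherwise $h_{k+1}<h_k<6\varepsilon$. In both cases $\hat h_k=\max\{h_k,6\varepsilon\}$ satisfies $|\hat h_{k+1}-\hat h_k|\le6\varepsilon/(k+2)$. It follows that $|\sigma_k-\hat h_k|\le9\varepsilon$ for large $k$. Hence, for large $l$ and all $k\ge l$,
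$$|\sigma_k-\sigma_l|\le18\varepsilon+6\varepsilon\ln(k/l).$$
Since $\sum_{l\le k}\ln(k/l)\le k$, we obtain $\limsup|\sigma_k-a_k|\le24\varepsilon$.

For the geometric mean, observe that $\ln\sigma_l=\ln(\sigma_l+\eta)-\eta/\sigma_l'\ge\ln\sigma_l'-\eta/\sigma_l'$. Averaging, and using the fact that a geometric mean is at least the harmonic mean, gives
$$g_k\ge h_ke^{-\eta/h_k}\ge h_k-\eta .$$
Thus $\sigma_k-16\varepsilon\le g_k\le a_k$ for large $k$. Since $\varepsilon$ is arbitrary, the sequence is steady. ∎
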